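# Common Fixed Points of a Countable Family of Nonexpansive Mappings in $L^p$: Sharp Fluctuation Bounds, and Almost Everywhere Convergence for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,S_2,\dots$ be nonexpansive mappings of a real space $L^p$ into itself, where $1<p<\infty$ and $p\ne2$, with a common fixed point within distance $R$ of an anchor $u$. Let $z_n$ be the image of $u$ under the sunny nonexpansive retraction onto the common fixed point set of $S_1,\dots,S_n$. We prove that $\{z_n\}$ has at most $C_p(R/\varepsilon)^{p^*}$ fluctuations of size $\varepsilon$, where $p^*=\max\{p,p/(p-1)\}$. For $p>2$ we prove maximal and pointwise variation inequalities, so that $\{z_n\}$ converges almost everywhere, although the mappings need be neither linear nor order preserving. Both results allow a viscosity operator that acts pointwise. For the anchored problem, an iterative method with a stopping rule, whose tolerances are not explicit, attains the same fluctuation bound. In $L^p$ of an interval, no convergent deterministic method that consults finitely many mappings at each step has a smaller exponent, and for $p\le2$ none converges almost everywhere for all families.

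2020 Mathematics Subject Classification: 47H09, 47H10, 47J25, 46E30

Key words and phrases: Nonexpansive mapping, countable family, variational inequality, fluctuation bound, maximal inequality.

## 1. Introduction

Let $X=L^p(\Omega)$ be a real Lebesgue space, where $1<p<\infty$. Put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. We write $\langle x,y\rangle=\int xy$ and $J(s)=|s|^{p-1}\operatorname{sgn}s$. Applied pointwise, $J$ is a duality mapping of $X$. A mapping $S:X\to X$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$, and $F(S)$ is its fixed point set. For nonexpansive mappings $S_1,S_2,\dots$, put
$$F_n=\bigcap_{k\le n}F(S_k),\qquad F=\bigcap_{k\ge1}F(S_k).$$
Given $G:X\to X$, we seek $z\in F$ such that
$$\langle Gz,J(x-z)\rangle\ge0,\qquad x\in F.\tag{1.1}$$
When $Gx=x-u$, we call this the *anchored problem*. Its solution is the image of $u$ under the sunny nonexpansive retraction onto $F$.

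For a single mapping $S$ with a fixed point, Reich [19] showed that the curve defined by
$$x(t)=\frac{t}{1+t}\,u+\frac1{1+t}\,Sx(t),\qquad t>0,\tag{1.2}$$
converges strongly to the anchored solution as $t\downarrow0$. Aoyama, Kimura, Takahashi and Toyoda [4] treated countable families by the scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n.\tag{1.3}$$
In Hilbert space, Marino and Xu [16] considered $G=A-\gamma f$, with $A$ strongly positive and $f$ a contraction. Wangkeeree [21] combined these ideas with a variational inequality for an inverse-strongly monotone mapping $B$ on a closed convex set $C$:
$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n).\end{cases}\tag{1.4}$$
Under conditions on the family and the parameters, this scheme converges strongly.

These theorems admit no uniform rate of convergence, since a late member of the family may move the solution; see also [18]. One can still ask how often the approximations move. For a sequence $\{v_n\}$, let $N_\varepsilon(v)$ be the supremum of the numbers $M$ for which there are indices
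$$m_1<n_1\le m_2<n_2\le\dots\le m_M<n_M,\qquad\|v_{n_i}-v_{m_i}\|\ge\varepsilon.$$
This is the number of *$\varepsilon$-fluctuations*. In $L^p$ one can also ask whether the approximations converge almost everywhere.

Both questions have been studied extensively for linear mappings. Avigad and Rute [5] bounded the fluctuations of ergodic averages, with exponent $\max\{p,2\}$ in $L^p$. For $p\ne2$, nested contractive projections reduce to martingales [2, 10], to which the inequalities of Doob and Lépingle apply. For nonlinear nonexpansive mappings, Kohlenbach and Sipoş [14], Kohlenbach and Pinto [13] and Körnlein [15] obtained rates of metastability, a weaker type of information than a fluctuation bound. Feischl and Niederkofler [12] proved related increment estimates for nonlinear equations on nested linear subspaces.

In this paper we answer both questions for the solutions $z_n$ of (1.1) with $F_n$ in place of $F$. We assume that the $S_k$ are defined on all of $X$ and that $G$ acts pointwise, as it does in the anchored problem.

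- For $p\ne2$, the sequence $\{z_n\}$ has $O(\varepsilon^{-p^*})$ fluctuations. For $p>2$ it satisfies nonlinear versions of the inequalities of Doob and Lépingle and converges almost everywhere (Theorem 3.1).
- For the anchored problem, a method that only evaluates the mappings attains the same fluctuation bound (Theorem 3.2).
- On an interval, these results are optimal among convergent deterministic methods that consult finitely many mappings at each step (Theorem 3.3).

Thus the nonlinear theory separates from the linear one when $p<2$: the exponent rises from $2$ to $p'$, and almost everywhere convergence is lost. We do not prove the sharp bound for the full sequences (1.3) and (1.4), nor almost everywhere convergence for the method of Theorem 3.2.

## 2. Preliminaries

The letters $c_p,C_p$ denote positive constants depending only on $p$, which may change from line to line. We use the standard estimates
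$$\|Jv-Jw\|_{p'}\le\begin{cases}C_p\|v-w\|^{p-1},&p<2,\\ C_p\|v-w\|(\|v\|+\|w\|)^{p-2},&p>2.\end{cases}\tag{2.1}$$

We call $G:X\to X$ *local* if $(Gx)(\omega)=g(\omega,x(\omega))$, where $g$ is measurable in $\omega$ and, for constants $0<\mu\le L$,
$$\mu(s-r)\le g(\omega,s)-g(\omega,r)\le L(s-r),\qquad r<s.$$
The anchored problem has $\mu=1$. Another example is $A-\gamma f$, where $A$ is multiplication by a bounded function that is at least $\bar\gamma$, and $f$ is a pointwise $\beta$-contraction with $\mu=\bar\gamma-\gamma\beta>0$.

**Lemma 2.1.** [8, 19] *Let $S,S_k:X\to X$ be nonexpansive, with $F(S)\neq\emptyset$ and $\bigcap_kF(S_k)\ne\emptyset$.*

(1) *If $w_k>0$ and $\sum w_k=1$, then $F(\sum w_kS_k)=\bigcap_kF(S_k)$.*

(2) *As $t\downarrow0$, the curve (1.2) converges strongly to the unique $Qu\in F(S)$ such that $\langle Qu-u,J(x-Qu)\rangle\ge0$ for all $x\in F(S)$. The mapping $Q$ is nonexpansive.*

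Consequently (1.1) has a unique solution if $F\neq\emptyset$ and $G$ is local, or $G=I-f$ with $f$ a contraction. It is the fixed point of the contraction $Q(I-\lambda G)$, for small $\lambda>0$.

**Lemma 2.2.** [14] *For $\delta>0$ and $h:\mathbb N\to\mathbb N$ there is $\Theta=\Theta(p,\delta,h)$ with the following property. If a nonexpansive $S:X\to X$ has a fixed point within distance $R$ of $u$, then some $l\le\Theta$ satisfies $\|x(1/i)-x(1/j)\|\le\delta R$ for all integers $i,j\in[l,l+h(l)]$.*

For the rest of this section, $p\ne2$. An *operation* is a function $\varphi:\mathbb R^k\to\mathbb R$ that is nondecreasing in each variable and satisfies
$$\varphi(as_1+b,\dots,as_k+b)=a\varphi(s_1,\dots,s_k)+b,\qquad a,b\in\mathbb R.$$
Its value lies between its smallest and largest arguments, and it is $1$-Lipschitz for the maximum norm. We apply operations pointwise to vectors and functions.

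The median of three numbers, written $\operatorname{med}$, is an operation. So is every *$p$-mean*, the minimizer of $y\mapsto\sum w_i|y-s_i|^p$ for fixed positive weights with sum $1$. The $p$-means of two variables are exactly their proper convex combinations.

The idea of studying nonexpansive retracts through minimal points goes back to Beauzamy and Maurey [6]. The two-coordinate description in the next lemma is essentially due to Davis and Enflo [9]; see also [11]. We include a proof.

**Lemma 2.3.** *A nonempty closed set $K\subset\mathbb R^m$ that is closed under $p$-means is an intersection of half-spaces, each involving at most two coordinates.*

*Proof.* We first show that a nonzero subspace $V$ closed under $p$-means is spanned by disjointly supported vectors. Choose $h\in V$ of maximal support. The space $W=\{v/h:v\in V\}$ of functions on this support contains the constants and is closed under $p$-means.

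Let $\rho(s)$ be the $p$-mean of $s,1,-1$ with equal weights. Its inverse is $y\mapsto y+\chi(y)$, where
$$\chi(y)=J^{-1}\big(J(y-1)+J(y+1)\big).$$
The function $\chi$ is smooth and increasing on $(1,\infty)$. It is not affine there, since $\chi(1)=2$, while $\chi(y)=2^{1/(p-1)}y+o(1)$ as $y\to\infty$. Hence $\rho$ is smooth near some $s$ with $\rho''(s)\ne0$. For $w\in W$, differentiating $\rho(s+\varepsilon w)\in W$ twice at $\varepsilon=0$ gives $w^2\in W$. Thus $W$ is a unital algebra of functions on a finite set, and is spanned by the indicators of a partition. This proves the assertion about $V$.

The set $K$ is convex. Its tangent cone at $x$ is the closure of the increasing union $\bigcup_{\lambda>0}\lambda(K-x)$, so it too is closed under $p$-means. At a relative interior point, this cone is the direction space of the affine hull of $K$. By the first part, the affine hull is described by equations involving at most two coordinates. Keeping one coordinate from each of the disjoint supports, we may assume that $K$ has interior.

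Then $K$ is the intersection of its supporting half-spaces at smooth boundary points [20, Theorem 18.8]. At such a point the tangent cone is a half-space $\{\ell\ge0\}$. Both this half-space and its negative are closed under $p$-means, and hence so is $\ker\ell$. Therefore $\ker\ell$ is spanned by $m-1$ disjointly supported vectors. At least $m-2$ of their supports are singletons, so $\ell$ involves at most two coordinates. ∎

**Lemma 2.4.** *For each operation $\varphi$ and each $\eta>0$ there is $\delta=\delta(p,\varphi,\eta)>0$ with the following property. If $T:X\to X$ is nonexpansive, $\|x_i-x_j\|\le2$ and $\|Tx_i-x_i\|\le\delta$ for all $i,j$, then $y=\varphi(x_1,\dots,x_k)$ satisfies $\|Ty-y\|\le\eta$. In particular, $F(T)$ is closed under all operations.*

*Proof.* Call an operation in $k$ variables *stable* if it has this property for every $\eta$. Coordinate functions are stable. Uniform limits on $[-1,1]^k$ of stable operations are stable, because operations that differ by at most $\theta$ on this cube give points of $X$ at distance at most $2k\theta$.

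A $p$-mean of stable operations is also stable. Indeed, let $v_1,\dots,v_m\in X$ be their values, with $\|Tv_j-v_j\|\le\delta'$, and let $y$ be the $p$-mean of the $v_j$. Give $X^m$ the norm $(\sum w_j\|\cdot\|^p)^{1/p}$, and put $Y=(y-v_j)_j$ and $Y'=(Ty-v_j)_j$. Nonexpansiveness and the minimality of $y$ give
$$\|Y'\|\le\|Y\|+\delta',\qquad\|(Y+Y')/2\|\ge\|Y\|.$$
Also $\|Y\|\le4k$. By uniform convexity of $L^p$ spaces, $\|Ty-y\|=\|Y'-Y\|$ tends to zero uniformly as $\delta'\to0$.

Now fix an operation $\varphi$ and points $s^1,\dots,s^m\in\mathbb R^k$. Lemma 2.3 applies to
$$K=\overline{\{(\psi(s^1),\dots,\psi(s^m)):\psi\text{ stable}\}}.$$
Suppose that $a\xi_i+b\xi_j\le d$ for all $\xi\in K$. Taking coordinate functions for $\psi$ gives $as^i\le d-bs^j$ coordinatewise. Applying $\varphi$, we obtain $a\varphi(s^i)+b\varphi(s^j)\le d$. Hence $(\varphi(s^i))_i\in K$.

Thus stable operations approximate $\varphi$ on every finite set. Since operations are $1$-Lipschitz, they approximate it uniformly on the cube, and $\varphi$ is stable. The last assertion follows by scaling. ∎

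A *test* is a continuous odd function $\Phi:\mathbb R^k\to\mathbb R$ that is nondecreasing in each variable and positively homogeneous of degree $p-1$.

**Lemma 2.5.** *For every test $\Phi$ and $\theta>0$ there are $\lambda>0$ and an operation $\varphi$ such that, for all real $s_0,\dots,s_k$,*
$$\big|\lambda^{-1}J(\varphi(s_0,\dots,s_k)-s_0)-\Phi(s_1-s_0,\dots,s_k-s_0)\big|\le\theta\max_j|s_j-s_0|^{p-1}.$$

*Proof.* Let $\varphi(s_0,\dots,s_k)$ be the root $y$ of
$$J(y-s_0)=\lambda\Phi(s_1-y,\dots,s_k-y).$$
As a function of $y$, the left side increases strictly onto $\mathbb R$, and the right side is continuous and nonincreasing. So the root exists, is unique, and is nondecreasing in each $s_j$. An affine change $s\mapsto as+b$ of all variables multiplies both sides by $J(a)$. Thus $\varphi$ is an operation.

It suffices to prove the estimate for $s_0=0$ and $\max|s_j|=1$. Then $|y|\le1$ and $|J(y)|\le\lambda\max_{[-2,2]^k}|\Phi|$, so $y\to0$ uniformly as $\lambda\to0$. Uniform continuity of $\Phi$ on $[-2,2]^k$ completes the proof. ∎

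The next lemma is the main step. For $p>2$ its tests are superpositions of play operators from the theory of hysteresis [7], run backwards in time. Deriving a maximal inequality from an inequality for real sequences is in the spirit of [1]. For a real sequence $s$, put
$$V_p(s)=\sup_{n_0<\dots<n_m}\Big(\sum_i|s_{n_{i+1}}-s_{n_i}|^p\Big)^{1/p}.$$

**Lemma 2.6.** *Let $N\ge1$. If $p<2$, fix also $\sigma_0,\dots,\sigma_{N-1}\ge0$ with sum $1$. For $s=(s_0,\dots,s_N)$ put*
$$\mathcal E(s)=\begin{cases}V_p(s)^p,&p>2,\\ \sum_{n<N}\sigma_n^{2-p}|s_{n+1}-s_n|^p,&p<2.\end{cases}$$
*There are tests $\Phi_0,\dots,\Phi_{N-1}$ such that*
$$c_p\mathcal E(s)+\sum_{n<N}g(s_n)\,\Phi_n(s_{n+1}-s_n,\dots,s_N-s_n)\le C_p|g(s_N)|^p\tag{2.2}$$
*for every $s$ and every $g:\mathbb R\to\mathbb R$ for which $g(r)-r$ is nondecreasing.*

*Proof.* If $p<2$, put $\tau_n=\sigma_{n-1}+\sigma_n$, with $\sigma_{-1}=0$. For $a>0$ define $y_N^a=s_N$ and
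$$y_n^a=\begin{cases}\operatorname{med}(y_{n+1}^a,\ s_n-a,\ s_n+a),&p>2,\\ \operatorname{med}(s_n,\ y_{n+1}^a-a\tau_n,\ y_{n+1}^a+a\tau_n),&p<2.\end{cases}$$
In both cases $y_n^a$ lies between $y_{n+1}^a$ and $s_n$. It is a continuous, odd, nondecreasing function of $(s_n,\dots,s_N)$ that commutes with translations. Moreover, $y_n^{\lambda a}(\lambda s)=\lambda y_n^a(s)$ for $\lambda>0$.

With $e_n=y_{n+1}^a-s_n$, we have
$$y_{n+1}^a-y_n^a=\operatorname{sgn}(e_n)\begin{cases}(|e_n|-a)_+,&p>2,\\ \min\{|e_n|,a\tau_n\},&p<2.\end{cases}$$
This is a continuous, odd, nondecreasing function of $(s_j-s_n)_{j>n}$. Define
$$\Phi_n=\int_0^\infty(y_{n+1}^a-y_n^a)\,a^{p-3}\,da.$$
Since $|e_n|\le\max_{j>n}|s_j-s_n|$, the integrand has an integrable majorant, locally uniformly in $s$. Hence $\Phi_n$ is continuous. A change of variable shows that it is homogeneous of degree $p-1$, so it is a test.

Put
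$$D_n^a=\int_{y_n^a}^{y_{n+1}^a}(r-s_n)\,dr.$$
On the interval of integration, $r-s_n$ has the sign of $y_{n+1}^a-y_n^a$. Therefore
$$0\le D_n^a\le\int_{y_n^a}^{y_{n+1}^a}(g(r)-g(s_n))\,dr.$$
Summing over $n$ and writing $b=|g(s_N)|$, we obtain
$$\sum_{n<N}D_n^a+\sum_{n<N}g(s_n)(y_{n+1}^a-y_n^a)\le\int_{y_0^a}^{s_N}g(r)\,dr\le b|s_N-y_0^a|-\tfrac12|s_N-y_0^a|^2.\tag{2.3}$$
We integrate (2.3) against $a^{p-3}\,da$.

Suppose that $p>2$. The right side is at most $b^2/2$. It vanishes for $a\ge V_p(s)$, because then $y_n^a=s_N$ for all $n$. Its integral is therefore at most $b^2V_p(s)^{p-2}/(2p-4)$.

We always have $|y_n^a-s_n|\le a$, with equality if $y_n^a\ne y_{n+1}^a$. Let $d_i$ be the absolute increments along a subsequence attaining $V_p(s)$. Then
$$\sum_nD_n^a\ge a\sum_n|y_{n+1}^a-y_n^a|\ge a\sum_i(d_i-2a)_+.$$
The integral of the last expression is $2^{1-p}V_p(s)^p/(p(p-1))$. Young's inequality, applied to $b^2V_p(s)^{p-2}$, now gives (2.2).

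Suppose that $p<2$. Then $|s_N-y_0^a|\le a\sum\tau_n\le2a$. The right side of (2.3) is at most $\min\{2ab,b^2/2\}$, whose integral is $C_pb^p$. Also
$$D_n^a=\tfrac12\big(e_n^2-(|e_n|-a\tau_n)_+^2\big)\ge\tfrac12|e_n|\min\{|e_n|,a\tau_n\}.$$
Set $e_N=D_N^a=0$ and $d_n=|s_{n+1}-s_n|$. Since $|y_{n+1}^a-s_{n+1}|\le|e_{n+1}|$, we have $d_n\le|e_n|+|e_{n+1}|$. Hence
$$D_n^a+D_{n+1}^a\ge\tfrac14d_n\min\{d_n/2,\ a\sigma_n\}.$$
The integral of the right side is $c_p\sigma_n^{2-p}d_n^p$. Summing over $n$ proves (2.2). ∎

## 3. Main results

We begin with the solutions of the finite subproblems.

**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$. Let $\{S_k\}$ be nonexpansive mappings of $X$ into itself with a common fixed point $q$. Let $G$ be local, and put $R=\|Gq\|/\mu$. Let $z_n\in F_n$ be the solution of*
$$\langle Gz_n,J(x-z_n)\rangle\ge0,\qquad x\in F_n.$$
*Then $\{z_n\}$ converges strongly to the solution $z$ of (1.1), and the following hold.*

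(i) *For all $n_0<n_1<\cdots$,*
$$\sum_i\|z_{n_{i+1}}-z_{n_i}\|^{p^*}\le C_pR^{p^*}.$$
*In particular, $\{z_n\}$ has at most $C_p(R/\varepsilon)^{p^*}$ fluctuations of size $\varepsilon$.*

(ii) *If $p>2$, then*
$$\Big\|\sup_n|z_n-q|\Big\|+\big\|V_p(z_1,z_2,\dots)\big\|\le C_pR,$$
*where the supremum and the variation are taken pointwise. In particular, $z_n\to z$ almost everywhere.*

*Proof.* Take indices $n_0<\dots<n_{N-1}$. Put $x_i=z_{n_i}$ for $i<N$, and $x_N=q$. The points $x_i,\dots,x_N$ belong to $F_{n_i}$. By Lemma 2.4, so does their image under any operation $\varphi$. Thus
$$\langle Gx_i,J(\varphi(x_i,\dots,x_N)-x_i)\rangle\ge0,\qquad i<N.$$
Apply Lemma 2.5 and Hölder's inequality, and let $\theta\to0$. For every test $\Phi$ we obtain
$$\langle Gx_i,\Phi(x_{i+1}-x_i,\dots,x_N-x_i)\rangle\ge0.\tag{3.1}$$
Now apply Lemma 2.6 to $s_i=x_i(\omega)$ and the function $g(\omega,\cdot)/\mu$. The tests do not depend on $\omega$. Integrating and using (3.1), we get
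$$\int_\Omega\mathcal E(x_0,\dots,x_N)\le C_pR^p.\tag{3.2}$$

If $p>2$, take $n_i=i+1$ and let $N\to\infty$. Since $x_N=q$, monotone convergence gives both estimates in (ii). The variation estimate implies (i).

If $p<2$, put $W=(\sum_{i<N}\|x_{i+1}-x_i\|^{p'})^{1/p'}$. We may assume $W>0$, and choose $\sigma_i=(\|x_{i+1}-x_i\|/W)^{p'}$. Since $p'(2-p)+p=p'$, the left side of (3.2) equals $W^p$. This proves (i).

By (i), $\{z_n\}$ is Cauchy. Its limit belongs to every $F_n$, and it solves (1.1) by continuity of $G$ and $J$. Finally, a real sequence of finite $p$-variation converges, which gives the last assertion of (ii). ∎

We next pass to an iterative method. Let $S=\sum_k2^{-k}S_k$, so that $F(S)=F$, and let $x(t)$ be the curve (1.2).

**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$. There are numbers $\delta_k\in(0,1/2]$, depending only on $p$ and $k$, with the following property. Let $\{S_k\}$ be nonexpansive mappings of $X$ into itself, and let $\|u-q\|\le R$ for some $q\in F$ and $R>0$. Suppose that $t_k>0$ and $v_k\in X$ satisfy*
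$$t_{k+1}\le\delta_kt_k,\qquad\|x(t_k)-x(\delta_kt_k)\|\le\delta_kR,\qquad\|v_k-x(t_k)\|\le2^{-k}R.\tag{3.3}$$
*Then $\{v_k\}$ converges strongly to the anchored solution, and*
$$N_\varepsilon(v)\le C_p(R/\varepsilon)^{p^*},\qquad\varepsilon>0.$$
*Given $R$ and $\{\delta_k\}$, such a sequence can be generated with finitely many evaluations of the mappings for each $v_k$.*

*Proof.* Convergence follows from Lemma 2.1. By scaling we assume $R=1$.

Let $T_tv$ be the solution of (1.2) with anchor $v$, so that $(I-S)T_tv=t(v-T_tv)$. Since $I-S$ is accretive,
$$\langle(v-T_tv)-(w-T_tw),J(T_tv-T_tw)\rangle\ge0.\tag{3.4}$$
Thus $T_t$ is nonexpansive. It fixes $q$, so $\|x(t)-q\|\le1$ and $\|x(t)-u\|\le2$. From $v=T_t(v+t^{-1}(v-Sv))$ we get $\|T_tv-v\|\le\|v-Sv\|/t$, and hence
$$\|T_tx(s)-x(s)\|\le2s/t.\tag{3.5}$$

Call parameters $r_0>r_1>\cdots$ *$\delta$-admissible* if $r_{n+1}\le\delta r_n$ and, for each $n$, there is $0<r_n'\le\delta r_n$ with $\|x(r_n)-x(r_n')\|\le\delta$.

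*Claim.* For each integer $M\ge1$ there is $\delta(M)\in(0,1/2]$, depending only on $p$ and $M$, with the following property. If the curve has $M$ fluctuations of size $\varepsilon$ along $\delta(M)$-admissible parameters, then $M\le C_p\varepsilon^{-p^*}$.

To prove this, keep only the endpoints $r_0>\dots>r_{N-1}$ of the fluctuations, so that $N\le2M$. Put $x_n=x(r_n)$ and $x_N=q$. Take the tests of Lemma 2.6, with $\sigma_n=1/N$ if $p<2$.

Fix $n<N$ and write $T=T_{r_n}$. If the parameters are $\delta$-admissible, (3.5) gives $\|Tx_j-x_j\|\le2\delta$ for $j>n$. Comparison with $x(r_n')$ gives $\|Tx_n-x_n\|\le4\delta$. For a fixed operation $\varphi$, put $y=\varphi(x_n,\dots,x_N)$. By Lemma 2.4, $\|Ty-y\|\to0$ as $\delta\to0$, uniformly in the mappings and parameters. Since $x_n=Tu$, (3.4) gives
$$\langle x_n-u,J(Ty-x_n)\rangle\ge-\|Ty-y\|\,\|Ty-x_n\|^{p-1}.$$
By (2.1), it follows that $\langle x_n-u,J(y-x_n)\rangle\ge-o(1)$, with the same uniformity.

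Choose $\theta$ small in Lemma 2.5, fix the resulting $\lambda$ and $\varphi$, and then choose $\delta$ small. We obtain
$$\langle x_n-u,\Phi_n(x_{n+1}-x_n,\dots,x_N-x_n)\rangle\ge-1/N.$$
There are finitely many pairs $n<N\le2M$, so one $\delta(M)$ serves for all of them. Integrating (2.2) with $g(r)=r-u(\omega)$ gives
$$M\varepsilon^p\le\sum_{n<N}\|x_{n+1}-x_n\|^p\le C_p(2M)^{\max\{2-p,0\}}.$$
This proves the claim.

Set $\delta_k=\min_{M\le k}\delta(M)$. If $\{x(t_k)\}$ has $2M$ fluctuations, the last $M$ involve only indices larger than $M$, and the claim applies to them. So this sequence has at most $2C_p\varepsilon^{-p^*}+1$ fluctuations of size $\varepsilon$. An $\varepsilon$-fluctuation of $\{v_k\}$ with indices at least $\log_2(4/\varepsilon)$ is an $\varepsilon/2$-fluctuation of $\{x(t_k)\}$. Since $N_\varepsilon(v)=0$ for $\varepsilon>3$, the stated bound follows.

Finally, $x(t)$ is the fixed point of a contraction. It can be computed to any prescribed accuracy by Picard iteration from $u$, with $S$ replaced by $\sum_{j\le K}2^{-j}S_j+2^{-K}I$. The replacement error is at most $2^{1-K}$ on the invariant unit ball about $q$. This iteration has the form (1.3) with a constant parameter.

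To find $t_k$, start from $t=\delta_{k-1}t_{k-1}$, or from $t=1$ if $k=1$. Compute $x(t)$ and $x(\delta_kt)$ to accuracy $\delta_k/8$. Accept $t$ if the computed distance is at most $\delta_k/2$, and otherwise halve $t$ and repeat. The search ends because the curve converges. Computing $x(t_k)$ to accuracy $2^{-k}$ then gives (3.3). ∎

The claim also gives a polynomial bound for the whole curve on sufficiently long intervals.

**Corollary 3.1.** *Let $1<p<\infty$, $p\ne2$, and put $\nu=p^*\max\{2,p'\}$. For each $\varepsilon\in(0,1)$ there is $\Lambda:\mathbb N\to\mathbb N$, depending only on $p$ and $\varepsilon$, with the following property. Let a nonexpansive $S:X\to X$ have a fixed point within distance $R$ of $u$, and let $n_{i+1}\ge\Lambda(n_i)$. Then the curve (1.2) has oscillation greater than $\varepsilon R$ on at most $C_p\varepsilon^{-\nu}$ of the intervals $[1/n_{i+1},1/n_i]$.*

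*Proof.* Assume $R=1$. For $t>s$, accretivity gives
$$(t-s)\langle x(t)-u,J(x(s)-x(t))\rangle\ge s\|x(s)-x(t)\|^p\ge0.$$
Hence three points $a,b,c$ of the curve, in order of decreasing parameter, satisfy
$$\|b-a\|^p\le\langle b-u,J(b-a)-J(b-c)\rangle.$$
All distances here are at most $2$, so (2.1) yields
$$\|b-a\|^{\max\{2,p'\}}\le C_p\|c-a\|.\tag{3.6}$$

Fix $M$, and choose $\delta\le\delta(M)$ with $1/\delta$ an integer. Apply Lemma 2.2 with $h(l)=\max\{l,n\}/\delta$. This gives a function $\Lambda$ such that each interval $[n,\delta\Lambda(n)]$ contains an integer $l$ with $\|x(1/l)-x(\delta/l)\|\le\delta$. Choose such an $l_i$ for each $n_i$. The parameters $r_i=1/l_i$ are $\delta$-admissible, and
$$[1/n_{i+1},1/n_i]\subset[r_{i+1},r_{i-1}],\qquad i\ge2.$$
Suppose that $2M+1$ of the intervals have oscillation greater than $\varepsilon$. Then $M$ of them have indices $i\ge2$ of the same parity. By (3.6), these give $M$ fluctuations of size $c_p\varepsilon^{\max\{2,p'\}}$ along $\{r_i\}$. The claim forces $M\le C_p\varepsilon^{-\nu}$. It remains to take for $M$ the least integer exceeding this bound. ∎

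We finish with optimality. Fix $G$ and $R>0$, and consider the families that have a point $q\in F$ with $\|Gq\|\le R$. A *convergent method* assigns to each such family a sequence $\{v_n\}$ converging strongly to the solution of (1.1). We require only that, for each family and each $n$, there is a $k$ such that $v_n$ is unchanged when the mappings after $S_k$ are changed. Theorems 3.1 and 3.2 both describe convergent methods.

**Theorem 3.3.** *Let $X=L^p(0,2)$, $1<p<\infty$.*

(i) *For every convergent method for the anchored problem and every $\varepsilon>0$, some family gives $N_\varepsilon(v)\ge\lfloor(R/(6\varepsilon))^{p^*}\rfloor$.*

(ii) *If $p\le2$, then for every such method some family makes $\{v_n\}$ diverge almost everywhere on $(0,1)$.*

(iii) *For every $p$ and $\beta\in(0,1)$ there is a linear $f$ with $\|f\|\le\beta$ such that the conclusion of* (ii) *holds for all convergent methods for $G=I-f$. Thus locality cannot be omitted from Theorem 3.1*(ii).

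*Proof.* By translation and scaling we take $u=0$ and $R=2$.

Let $K_1\supset K_2\supset\cdots$ be fixed point sets of nonexpansive mappings $P_i$, all containing a point $q$ with $\|Gq\|\le2$. Let $w_i$ solve (1.1) over $K_i$, and let $\varepsilon_i>0$. We first show that some family forces
$$\|v_{n_i}-w_i\|\le\varepsilon_i\quad\text{for some }n_1<n_2<\cdots.\tag{3.7}$$
For the constant family $P_1,P_1,\dots$, the method converges to $w_1$, so a suitable $n_1$ exists. Keep a nonempty initial segment that determines $v_{n_1}$, and replace all later mappings by $P_2$. The method now converges to $w_2$, which gives $n_2$. Continue with strictly increasing initial segments. The resulting family satisfies (3.7).

For (i), put $N=\lfloor(3\varepsilon)^{-p^*}\rfloor$, which we may assume positive. Taking $\varepsilon_i=\varepsilon$, it suffices to find $N$ consecutive increments of $\{w_i\}$ of norm at least $N^{-1/p^*}$. For (ii) and (iii), take $\varepsilon_i=2^{-i}$. Then $v_{n_i}-w_i\to0$ almost everywhere, so it suffices to make $\{w_i\}$ diverge.

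*The case $p\ge2$.* For $1\le i\le N+1$, let $P_i$ replace a function by $1$ on $(0,(i-1)/N)$. Then $w_i$ is the indicator of this interval, and the increments have norm $N^{-1/p}$. This proves (i).

If $p=2$, Menshov's theorem [17] gives an orthonormal system $\{\phi_j\}$ on $(0,1)$ and coefficients with $\sum a_j^2\le1$ such that $\sum a_j\phi_j$ diverges almost everywhere. Its partial sums are the $w_i$ for $K_i=\{x:\langle x,\phi_j\rangle=a_j,\ j\le i\}$. This proves (ii) for $p=2$.

*The case $p<2$.* Let $E_i\subset(0,1)$ be intervals whose lengths $m_i$ satisfy $\sum m_i^{1/(p-1)}\le1$. Let $\pi_i$ map $E_i$ affinely onto $(1,2)$. Define
$$b_1=1,\qquad\eta_i=(m_i/b_i)^{1/(p-1)},\qquad b_{i+1}=b_i+\eta_i\le2,$$
$$H_i=\{x:x(\pi_i\omega)+\eta_ix(\omega)\ge b_{i+1}\text{ for a.e. }\omega\in E_i\}.$$
A half-plane in a normed plane is a nonexpansive retract: use the identity on the half-plane and, outside it, an affine projection of norm one onto its boundary line. Apply such a retraction to each pair $(x(\omega),x(\pi_i\omega))$, using the norm $(|s|^p+|t|^p/m_i)^{1/p}$. This shows that $H_i$ is a nonexpansive retract of $X$. By Lemma 2.1, $K_i=H_1\cap\dots\cap H_i$ is the fixed point set of a nonexpansive mapping. It contains $q=2\cdot\mathbf 1_{(1,2)}$.

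We claim that $w_i=\mathbf 1_{E_i}+b_i\mathbf 1_{(1,2)}$. This function belongs to $K_i$. If $x\in K_i$ and $h=x-w_i$, then $h\circ\pi_i\ge-\eta_ih$ on $E_i$. Hence
$$\langle w_i,Jh\rangle=\int_{E_i}\Big(Jh+\frac{b_i}{m_i}J(h\circ\pi_i)\Big)\ge\Big(1-\frac{b_i\eta_i^{p-1}}{m_i}\Big)\int_{E_i}Jh=0,$$
as required.

For (i), let $E_1,\dots,E_{N+1}$ alternate between two disjoint intervals of length $N^{1-p}/2$. The condition on the lengths holds, and the increments have norm at least $N^{-1/p'}$.

For (ii), list all dyadic intervals of length $2^{-j}$, $j\ge j_0$, in order of increasing $j$. Since $p<2$, we have $\sum_{j\ge j_0}2^j2^{-j/(p-1)}\le1$ for large $j_0$. At almost every point of $(0,1)$, the sequence $\{w_i\}$ takes each of the values $0$ and $1$ infinitely often.

*Proof of* (iii). We use the classical Hilbert matrix example. Let $N_j=2^{5^j}$. For $j\ge1$ and $1\le i\le N_j$, let $e_{ji}$ be normalized indicators of disjoint subintervals of $(1,2)$. Let $h_{jl}$ be the normalized indicator of $((l-1)/N_j,l/N_j)$. Put
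$$f(x)=\kappa\sum_j2^{-j}\sum_{i,l\le N_j}\frac{\langle x,Je_{ji}\rangle}{l-i+1/2}\,h_{jl}.$$
The matrix $(1/(l-i+1/2))$ is bounded on $\ell^p$ by M. Riesz's theorem. Hence $\|f\|\le\beta$ for small $\kappa>0$. Also $f^2=0$.

Let $a_n$ be the $n$th partial sum, in lexicographic order, of $a=\sum_{j,i}2^{-j}N_j^{-1/p}e_{ji}$. Let $P_n$ replace a function by $a_n$ on the support of $a_n$. Since $G(a_n+f(a_n))=a_n$, we have $w_n=a_n+f(a_n)$, and we may take $q=a+f(a)$. At $\omega\in((l-1)/N_j,l/N_j)$, the first $l$ terms of block $j$ change $w_n(\omega)$ by
$$\kappa4^{-j}\sum_{i\le l}\frac1{l-i+1/2}\ge\kappa4^{-j}\log(\omega N_j).$$
This tends to infinity with $j$, so $\{w_n\}$ diverges almost everywhere on $(0,1)$. ∎

**Remark 3.1.** Mappings of a nonexpansive retract $C\subset X$ into itself are covered by composing them with the retraction. Arbitrary closed convex domains are not covered.

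**Remark 3.2.** Suppose that $p>2$, that $Q_C$ is a sunny nonexpansive retraction onto $C$, and that $B:C\to X$ is inverse-strongly accretive. For small $\lambda>0$, the mapping $Q_C(I-\lambda B)Q_C$ is nonexpansive, and its fixed points are the solutions of the variational inequality for $B$ on $C$ [3]. Adding it to the family extends Theorems 3.1 and 3.2, under their respective assumptions on $G$, to the $L^p$ version of the common element problem in [21].
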